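\documentclass[final]{siamltex}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Lemma}[Theorem]{\bf Lemma}
\newtheorem{Corollary}[Theorem]{\bf Corollary}
\newtheorem{Definition}[Theorem]{\bf Definition}
\newtheorem{Proposition}[Theorem]{\bf Proposition}
\newtheorem{remark}[Theorem]{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\par\medskip\noindent{\bf STEP #1: #2}\par\nopagebreak}

\begin{document}

\title{Morse properties of smoothed images via a change of contrast on a fixed background}
\author{Claude}
\date{Autonomous unpublished manuscript}
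\maketitle

\begin{abstract}
Boscain, Duplaix, Gauthier and Rossi proved that the Gaussian convolution of a generic $L^2$ image is a Morse function. We replace genericity of the image by the choice of one real number, its contrast.

Place an arbitrary planar image of $L^2$ norm at most one on a uniform grey rectangle, parallel to the axes of the Gaussian, leaving a fixed margin. We prove that the smoothed picture is a Morse function for all but $O(\log^2T)$ contrasts in $[-T,T]$, uniformly in the image. In any dimension $n$, the bound $O(\log^nT)$ holds for a prevalent set of backgrounds on any bounded domain, again for all images leaving a fixed margin. This second statement contains the genericity theorem.

We also show that the order $\log^nT$ is optimal, and that without a margin the exceptional contrasts can be dense in $\R$.
\end{abstract}

\section{Introduction}

This paper concerns the smoothing step of the model of vision due to Petitot, Citti and Sarti, in the form given to it by Boscain, Duplaix, Gauthier and Rossi \cite{BDGR}. An image is a real function $\I\in L^2(\D)$ on a bounded domain $\D\subset\R^2$, extended by zero. It is convolved with a Gaussian $G$ of fixed standard deviations $\sigma_x,\sigma_y$, and the level lines of the result are lifted to the bundle of directions $PT\R^2$. The lift is an embedded surface when $\I*G$ is a Morse function, that is, when it has no degenerate critical point. The genericity theorem of \cite[Appendix A]{BDGR} says that this holds for a residual set of images. On a compact part of the plane, it holds for an open and dense set.

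That theorem does not tell us how to correct a given image. We study the simplest correction: fix a background $h$ once and for all, and vary the contrast $t$ in
\begin{equation}\label{e-ft}
f_t=(h+t\I)*G,\qquad t\in\R.
\end{equation}
We call $t$ {\it exceptional} if $f_t$ is not a Morse function on the whole space. Our results are the following.

\begin{enumerate}[A)]
\item {\bf One explicit background serves every planar image.} Let $R$ be an open rectangle parallel to the axes and containing $\overline\D$, and let $h=\one_R$. For every $\I$ with $\|\I\|_{L^2}\le1$ and every $T\ge2$, at most $C\log^2T$ contrasts in $[-T,T]$ are exceptional. The constant depends only on $\D$, $R$ and $G$. The same bound holds for the number of critical points of each of these $f_t$ (Theorem \ref{t-rect}).

\item {\bf Almost every background does so, in every dimension.} Let $U\subset\R^n$ be bounded and open. For a prevalent set of $h\in L^2(U)$, the function $h*G$ is Morse and, whenever $\overline\D\subset U$, each image in the unit ball of $L^2(\D)$ has at most $C\log^nT$ exceptional contrasts in $[-T,T]$ (Theorem \ref{t-gen}). The set of backgrounds is chosen before the image. The genericity theorem of \cite{BDGR} already follows from the assertion on $h*G$, see Remark \ref{r-source}.

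\item {\bf The order $\log^nT$ is exact}, for every background (Theorem \ref{t-lower}).

\item {\bf The margin is necessary.} If $h\in L^2(\D)$, then any sequence of nonzero contrasts is exceptional for a dense set of $\I\in L^2(\D)$ (Theorem \ref{t-margin}). In particular, the residual set of \cite{BDGR} has empty interior. On the background of A), the images that become Morse on the whole plane form instead an open and dense set (Corollary \ref{c-rect}).
\end{enumerate}

\begin{remark}\rm
The usual application of Sard's theorem asks that the gradients of the perturbations span $\R^n$, which takes at least $n$ parameters. For smooth functions of two variables, no analogue of A) holds. Indeed, any nonconstant smooth $v$ equals $x_1$ plus a constant in suitable local coordinates, ranging near $(1,0)$. If $u=x_1^2/2+x_2^3$ there, then $v+tu$ has a degenerate critical point for all $t$ near $-1$. Statement A) also fails when the rectangle is replaced by a disc (Remark \ref{r-disc}). Our proof is global, and uses the {\it complex} critical points of $h*G$.
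\end{remark}

Generic singularities under Gaussian blurring were classified by Damon \cite{Damon}, and quantitative forms of Sard's theorem go back to Yomdin \cite{Yomdin}. Finite Gaussian mixtures with positive weights were recently shown to have finitely many critical points \cite{Wang,Okuno}; see also \cite{AR}. On the line, Jensen's formula bounds the number of critical points of the Gaussian convolution of a compactly supported probability measure \cite{DYPS,PW}. In several variables, growth alone does not control the zeros of an entire map \cite{CS}. Bounds are recovered from a lower estimate on the Jacobian \cite{LT}, or on the map along a boundary \cite{BPPSS}.

The closest method we know is that of Han, Shen and Wu \cite{HSW}. They count the critical points of a random Gaussian mixture, using a dominant term on a complex sphere, small-ball estimates and a net. We use these three devices too. Counting critical points does not, however, prevent a degenerate one from persisting as $t$ varies. The new step here is a substitution $t=\tau\Psi(z)$, with $\Psi$ entire, which turns a large piece of the complex curve of critical points into a finite covering of a disc in the variable $\tau$. Each of its components then reaches $\tau=0$, where everything is determined by the background.

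Section \ref{s-count} introduces regular backgrounds and proves the bounds for them. Section \ref{s-rect} treats the rectangle, and Section \ref{s-opt} contains the examples showing optimality. In Appendix A we prove that regular backgrounds are prevalent.

\section{The mathematical setting and the counting theorem}\label{s-count}

\subsection{Complex extension of a smoothed image}

We work in $\R^n$, with a centred Gaussian $G$ of diagonal covariance. Rescaling the coordinates preserves rectangles parallel to the axes and multiplies $L^2$ norms by a constant. In all proofs we may therefore take $G(x)=(2\pi)^{-n/2}e^{-|x|^2/2}$. The sets $\D$ and $U$ are nonempty, bounded and open. Images and backgrounds are real, and $\|g\|$ is the $L^2$ norm.

On $\C^n$, the product $z\cdot y$ is bilinear, $|z|$ is the Hermitian norm, $B_r=\{|z|\le r\}$ and $\jp z=2+|z|$. Powers of $\jp z$ can thus absorb constants. For $g\in L^2(U)$ set
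$$
F_g(z)=\int e^{z\cdot y-|y|^2/2}g(y)\,dy,\qquad A_g=\nabla F_g-zF_g,\qquad E_U(z)=\sup_{y\in U}e^{y\cdot\re z}.
$$
The maps $F_g$ and $A_g$ are entire, and on $\R^n$ we have
\begin{equation}\label{e-grad}
g*G=G\,F_g,\qquad \nabla(g*G)=G\,A_g.
\end{equation}
For derivatives of order $|\alpha|\le2$,
\begin{equation}\label{e-upper}
|\partial^\alpha F_g(z)|\le C\|g\|E_U(z),\qquad |\partial^\alpha A_g(z)|\le C\|g\|\jp z E_U(z).
\end{equation}
Note also that $\log E_U$ is Lipschitz and vanishes at $0$.

Let $\mu(L)$ be the least singular value of a matrix $L$. It is $1$-Lipschitz for the operator norm, and $\mu(L)^n\le|\det L|\le\mu(L)\|L\|^{n-1}$. For a map $a$ with Jacobian matrix $a'$, put
$$
\Lambda a(z)=|a(z)|+\mu(a'(z)).
$$
A zero of $a$ is {\it simple} if $a'$ is invertible there. Thus $\Lambda a$ vanishes exactly at the zeros that are not simple.

\subsection{Regular backgrounds}

The next condition is in the spirit of the slowly decreasing systems of Berenstein and Taylor \cite{BT}.

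\begin{Definition}\label{d-reg}
A function $h\in L^2(U)$ is a {\bf regular background} on $U$ if $A_h=Pa$, where $P$ is a real polynomial with $P\ge1$ on $\R^n$, and $a:\C^n\to\C^n$ is an entire map such that
\begin{itemize}
\item $|a(z)|\le C\jp z E_U(z)$;
\item for every $\delta>0$ there is $N\ge0$ with
\begin{equation}\label{e-reg}
\Lambda a(z)\ge\jp z^{-N}e^{-\delta|\re z|}E_U(z)\qquad\text{for all }z\in\C^n.
\end{equation}
\end{itemize}
\end{Definition}

All zeros of such a map $a$ are simple. By \eqref{e-grad}, $h*G$ is then a Morse function. To locate the zeros we use the classical Newton--Kantorovich argument.

\begin{Lemma}\label{l-newton}
Let $a:\C^n\to\C^n$ be entire and $0<\lambda\le M$. Assume that $\|a''\|\le M$ on $z_0+B_1$, that $\mu(a'(z_0))\ge\lambda$ and that $|a(z_0)|\le\lambda^2/(4M)$. Then $a$ has exactly one zero in $z_0+B_{\lambda/(2M)}$. It is simple and lies within $2|a(z_0)|/\lambda$ of $z_0$. It is real if $z_0$ is real and $a(\R^n)\subset\R^n$.
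\end{Lemma}

\begin{proof}
On this ball, the derivative of $z\mapsto z-a'(z_0)^{-1}a(z)$ has norm at most $1/2$. The centre is moved by at most $|a(z_0)|/\lambda$, which is at most half the radius. The map is therefore a contraction of the ball, and we iterate it from $z_0$.
\end{proof}

Part (a) of the next lemma is an estimate of the type proved in \cite{LT}. We obtain it by Taylor approximation, as in \cite{BPPSS}.

\begin{Lemma}\label{l-zeros}
Let $a$ be as in Definition \ref{d-reg} and $Z=a^{-1}(0)$.
\begin{enumerate}[{\rm(a)}]
\item For $\rho\ge1$, the set $Z\cap B_\rho$ has at most $C\rho^n$ points.
\item For every $\eps>0$ there is $N$ such that, on $\C^n$,
$$
|a(z)|\ge\jp z^{-N}e^{-2\eps|\re z|}E_U(z)\min\{1,\dist(z,Z)\}.
$$
For real $z$, one can replace $Z$ by $Z\cap\R^n$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $X=e^{C_1\rho}$. For large $C_1$, Cauchy's estimates give $\|a''\|\le X$ on $B_{\rho+1}$, and \eqref{e-reg} gives $\mu(a')\ge1/X$ on $Z\cap B_\rho$. By Lemma \ref{l-newton}, these zeros are more than $1/(2X^2)$ apart.

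Let $p$ be the Taylor polynomial of $a$ at $0$ of degree $k$. Cauchy's estimates on $B_{2\rho+4}$ bound $a-p$ and its first two derivatives on $B_{\rho+1}$ by $e^{C\rho}2^{-k}$. For some $k\le C_2\rho$, this is at most $1/(32X^3)$. Apply Lemma \ref{l-newton} to $p$, with $\lambda=1/(2X)$ and $M=2X$. Each point of $Z\cap B_\rho$ is within $1/(8X^2)$ of a simple zero of $p$, and distinct points give distinct zeros. By B\'ezout's theorem there are at most $k^n$ of them.

(b) Take $N$ from \eqref{e-reg} with $\delta=\eps$, and set
$$
\lambda=\tfrac12\jp z^{-N}e^{-\eps|\re z|}E_U(z),\qquad M=C\jp z E_U(z),\qquad \theta=4M|a(z)|/\lambda^2,
$$
with $C\ge1$ so large that $\|a''\|\le M$ on $z+B_1$. If $\theta<1$, then $|a(z)|\le\lambda$, hence $\mu(a'(z))\ge\lambda$. Lemma \ref{l-newton} then gives a zero within distance $\theta$ of $z$, which is real if $z$ is. In all cases $\theta\ge\min\{1,\dist(z,Z)\}$. This is the assertion, with a larger $N$.
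\end{proof}

\subsection{Jensen's formula on a finite covering}

\begin{Lemma}\label{l-jensen}
Let $\Phi:\C^n\times\C\to\C^n$ and $\phi:\C^n\times\C\to\C$ be entire, and let $r>0$, $0<\tau_0<\tau_1$ and $0<m_0\le m_1$. Assume that
\begin{enumerate}[{\rm 1.}]
\item $\Phi(z,\tau)\ne0$ for $|z|=r$, $|\tau|\le\tau_1$;
\item $\Phi(\cdot,0)$ has $d$ zeros in $B_r$, all simple, and $|\phi(\cdot,0)|\ge m_0$ at each of them;
\item $|\phi(z,\tau)|\le m_1$ for $|z|\le r$, $|\tau|\le\tau_1$.
\end{enumerate}
Then $\Phi$ and $\phi$ have at most $d\log(m_1/m_0)/\log(\tau_1/\tau_0)$ common zeros with $|z|\le r$, $|\tau|\le\tau_0$.
\end{Lemma}

\begin{proof}
We first recall a standard fact. Let $\Omega\subset\C^n$ be an open ball and $\Delta\subset\C$ an open disc, with $\Phi\neq0$ on $\partial\Omega\times\overline\Delta$. Then the number of zeros of $\Phi(\cdot,\tau)$ in $\Omega$, counted with multiplicity, is finite and independent of $\tau\in\Delta$. Moreover the product, with multiplicities,
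$$
\mathcal N_\Omega(\tau)=\prod_{z\in\Omega,\ \Phi(z,\tau)=0}\phi(z,\tau)
$$
is holomorphic on $\Delta$. Indeed, for small $\eta$, the map $(z,\tau)\mapsto(\Phi(z,\tau),\tau)$ is proper from $(\Omega\times\Delta)\cap\{|\Phi|<\eta\}$ to $\{|\zeta|<\eta\}\times\Delta$. Unless its source is empty, it is a finite branched covering \cite[Chapter 15]{Rudin}. The product of $\phi$ over a fibre is continuous, and holomorphic off the branch locus. So it is holomorphic, and we restrict it to $\zeta=0$.

Let $\mathcal N$ be this function for $\Omega=\{|z|<r\}$ and $\Delta=\{|\tau|<\tau_1\}$. Then $|\mathcal N|\le m_1^d$ and $|\mathcal N(0)|\ge m_0^d$. By Jensen's formula, the stated bound holds for the zeros of $\mathcal N$ in $\{|\tau|\le\tau_0\}$, counted with multiplicity.

Finally, fix $\tau_*\in\Delta$ and surround the distinct zeros $z_j\in\Omega$ of $\Phi(\cdot,\tau_*)$ by small disjoint balls $\Omega_j$. Near $\tau_*$ we have $\mathcal N=\prod_j\mathcal N_{\Omega_j}$, and the $j$-th factor vanishes at $\tau_*$ if $\phi(z_j,\tau_*)=0$. Hence each common zero of $\Phi$ and $\phi$ contributes at least one to the order of $\mathcal N$.
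\end{proof}

\subsection{The counting theorem}

We call $(x,t)\in\R^n\times\R$ a {\it degenerate pair} if $x$ is a degenerate critical point of the function $f_t$ in \eqref{e-ft}.

\begin{Theorem}\label{t-count}
Let $h$ be a regular background on $U\subset\R^n$ and let $\overline\D\subset U$. There is $C$ such that, for every $\I\in L^2(\D)$ with $\|\I\|\le1$ and every $T\ge2$:
\begin{enumerate}[{\rm 1.}]
\item there are at most $C\log^nT$ degenerate pairs with $|t|\le T$;
\item if $h\ge0$, each $f_t$ with $|t|\le T$ has at most $C\log^nT$ critical points.
\end{enumerate}
\end{Theorem}

\begin{proof}
The constants $c,C,N$ may change from line to line. They do not depend on $\I$, on $T$, or on the integer $m$ used below. Write $E=E_U$. Choose $\eps\in(0,1]$ such that the $4\eps$-neighbourhood of $\D$ lies in $U$. Then $E_\D\le e^{-4\eps|\re z|}E$, so by \eqref{e-upper}
\begin{equation}\label{e-small}
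|A_\I(z)|+\|A_\I'(z)\|\le C\jp z e^{-4\eps|\re z|}E(z).
\end{equation}
Set $b=A_\I/P$. On $\R^n$ we have $\nabla f_t=GP\,(a+tb)$. Thus $x$ is critical for $f_t$ exactly when $a+tb=0$ at $x$, and it is degenerate exactly when also $\det(a'+tb')=0$.

\step{1}{Confinement of the real points}
At a degenerate pair with $|t|\le T$ we have $\Lambda a(x)\le T(|b(x)|+\|b'(x)\|)$. Since $P\ge1$ on $\R^n$, the estimates \eqref{e-small} and \eqref{e-reg}, with $\delta=\eps$, give
\begin{equation}\label{e-conf}
e^{2\eps|x|}\le T\jp x^N,\qquad\text{hence}\qquad |x|\le C_1\log T.
\end{equation}
Suppose now that $h\ge0$. A real zero $x$ of $A_h$ is the barycentre of the positive measure $e^{x\cdot y-|y|^2/2}h(y)\,dy$, so $Z\cap\R^n$ is bounded. At a critical point of $f_t$ we have $|a(x)|\le T|b(x)|$. The real case of Lemma \ref{l-zeros}(b) then gives \eqref{e-conf} for all critical points, with larger constants.

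\step{2}{The multiplier}
For an integer $m\ge1$, define
$$
\chi(z)=\prod_{j=1}^n\Big(\frac{\sinh\zeta_j}{\zeta_j}\Big)^m,\qquad \zeta_j=\frac{\eps z_j}{m\sqrt n},\qquad \rho=\frac{enm}{\eps}.
$$
This is the Laplace transform of a classical cut-off function, see \cite[Section 1.3]{Horm}. We have $\chi\ge1$ on $\R^n$. From $|\sinh\zeta/\zeta|\le e^{|\re\zeta|}\min\{1,1/|\zeta|\}$ we get
\begin{equation}\label{e-chi}
|\chi(z)|\le e^{\eps|\re z|}\ \text{ on }\C^n,\qquad |\chi(z)|\le e^{-m}e^{\eps|\re z|}\ \text{ for }|z|\ge\rho.
\end{equation}
Put $\Psi=P^2\chi$. Then $\Psi\ge1$ on $\R^n$, and both $\Psi b$ and $\Psi b'$ are entire. We substitute $t=\tau\Psi(z)$ in the equation of the critical points, that is, we consider
$$
\Phi(z,\tau)=a(z)+\tau\Psi(z)b(z).
$$

\step{3}{A sphere without zeros}
By Lemma \ref{l-zeros}(a), there is $r\in[\rho,2\rho]$ at distance at least $c\rho^{-n}$ from the moduli of all points of $Z$. For $|z|=r$ and $|\tau|\le T^2$, Lemma \ref{l-zeros}(b), \eqref{e-small} and \eqref{e-chi} give
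$$
|a(z)|\ge c\,m^{-N}e^{-2\eps|\re z|}E(z),\qquad
|\tau\Psi b|\le CT^2m^Ne^{-m}e^{-3\eps|\re z|}E(z).
$$
The ratio of the second bound to the first is at most $CT^2e^{-m/2}$. Choose $m=\lceil C_2\log T\rceil$, with $C_2$ so large that this ratio is less than $1$ and $\rho>C_1\log T$, for all $T\ge2$. Then $\Phi\neq0$ for $|z|=r$, $|\tau|\le T^2$. Moreover $r\le C\log T$. The map $\Phi(\cdot,0)=a$ therefore has $d\le C\log^nT$ zeros in $B_r$, all simple.

\step{4}{Counting}
For the first assertion take
$$
\phi(z,\tau)=\det\big(a'(z)+\tau\Psi(z)b'(z)\big).
$$
As $r\le C\log T$, we have $|\phi|\le T^C$ for $|z|\le r$, $|\tau|\le T^2$. At a zero of $a$ in $B_r$, \eqref{e-reg} gives $|\phi(z,0)|\ge(\Lambda a(z))^n\ge T^{-C}$. By Lemma \ref{l-jensen} with $\tau_0=T$ and $\tau_1=T^2$, there are at most $2Cd$ common zeros of $\Phi$ and $\phi$ with $|z|\le r$, $|\tau|\le T$. By Step 1, the map $(x,t)\mapsto(x,t/\Psi(x))$ sends the degenerate pairs with $|t|\le T$ injectively into this set.

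For the second assertion, the case $t=0$ follows from the bound on $d$. If $0<|t|\le T$, take $\phi(z,\tau)=\tau\Psi(z)-t$, with $\tau_0=|t|$ and $\tau_1=T|t|$. Lemma \ref{l-jensen} applies with $m_0=|t|$ and $m_1=T^C|t|$, and gives at most $Cd$ common zeros. Each critical point $x$ of $f_t$ yields the common zero $(x,t/\Psi(x))$.
\end{proof}

\section{The uniform background on a rectangle}\label{s-rect}

\begin{Proposition}\label{p-rect}
For all $\ell_1,\ell_2>0$, the function $\one_R$ is a regular background on $R=(-\ell_1,\ell_1)\times(-\ell_2,\ell_2)$.
\end{Proposition}

\begin{proof}
We begin in one variable. For $\ell>0$, let $\mathcal E(\zeta)=e^{\ell|\re\zeta|}$ and
$$
p(\zeta)=\int_{-\ell}^{\ell}e^{\zeta y-y^2/2}dy,\qquad q(\zeta)=p'(\zeta)-\zeta p(\zeta)=-2e^{-\ell^2/2}\sinh(\ell\zeta).
$$
Then $|q|+|q'|\ge c\mathcal E$, and one integration by parts gives $|p''|\le C\mathcal E/|\zeta|$. From
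\begin{equation}\label{e-ode}
p'=\zeta p+q,\qquad p''=(1+\zeta^2)p+\zeta q+q'
\end{equation}
we deduce, for large $|\zeta|$,
\begin{equation}\label{e-pairs}
|p|+|q|\ge c\jp\zeta^{-2}\mathcal E,\qquad |p|+|p'|\ge c\jp\zeta^{-3}\mathcal E.
\end{equation}
So $p$ and $q$ have finitely many common zeros. Since $p$ is even and $p(0)>0$, they form pairs $\pm i\omega$ with $\omega>0$. Let $Q$ be the product of the corresponding factors $1+\zeta^2/\omega^2$, and set $u=p/Q$, $v=q/Q$.

The zeros of $q$ are simple. Hence $v$ has only simple zeros, and none in common with $u$. By \eqref{e-ode}, a zero of $p$ is simple if $q\ne0$ there, and exactly double if $q=0$. Hence $u$ has only simple zeros too. Use \eqref{e-pairs} for large $|\zeta|$ and compactness for bounded $|\zeta|$. We obtain $k\ge1$ such that, for all $\zeta$, each of the pairs
$$
(u,v),\qquad(u,u'),\qquad(v,v')
$$
contains a number of modulus at least $\jp\zeta^{-k}\mathcal E$. All four functions are bounded by $C\mathcal E$, and we may assume $2^k\ge C$.

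Let the index $j=1,2$ refer to $\ell=\ell_j$ and $\zeta=z_j$, with a common $k$. Then $E_R=\mathcal E_1\mathcal E_2$ and $A_{\one_R}=Pa$, where
$$
P=Q_1Q_2,\qquad a=(v_1u_2,\ u_1v_2),\qquad \det a'=u_1u_2v_1'v_2'-v_1v_2u_1'u_2'.
$$
Only \eqref{e-reg} remains to be checked. Fix $z$ and let $\eta=\jp z^{-k}\le1/2$. Divide the numbers $u_j,v_j,u_j',v_j'$ by $\mathcal E_j$, which divides $a$ and $a'$ by $E_R$. We show that, after this normalization, $\Lambda a\ge\eta^8$. We may suppose $|a|\le\eta^5$.

If $|u_1|\ge\eta$, then $|v_2|\le\eta^4$, so $|u_2|\ge\eta$ and $|v_2'|\ge\eta$. It follows that $|v_1|\le\eta^4$ and $|v_1'|\ge\eta$. The first term of $\det a'$ then has modulus at least $\eta^4$, and the second at most $\eta^6$. If $|u_1|<\eta$, then $|v_1|\ge\eta$, and the same argument applies with $u$ and $v$ exchanged. In both cases $|\det a'|\ge\eta^4/2$. Since $\|a'\|\le2\eta^{-2}$, we get $\mu(a')\ge\eta^6/4\ge\eta^8$.
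\end{proof}

After a translation, Proposition \ref{p-rect} and Theorem \ref{t-count} give our main result in the plane.

\begin{Theorem}\label{t-rect}
Fix $\sigma_x,\sigma_y>0$, a bounded domain $\D\subset\R^2$ and an open rectangle $R\supset\overline\D$ with sides parallel to the axes. There is $C$ such that, for every $\I\in L^2(\D)$ with $\|\I\|\le1$ and every $T\ge2$, the function
$$
(\one_R+t\I)*G
$$
is Morse on $\R^2$ for all but at most $C\log^2T$ values $t\in[-T,T]$. For every $t\in[-T,T]$, it has at most $C\log^2T$ critical points.
\end{Theorem}

For all non-exceptional contrasts, the lift to $PT\R^2$ defined in \cite{BDGR} is thus an embedded surface. One can also keep the contrast fixed and make the background faint.

\begin{Corollary}\label{c-rect}
Let $\D$ and $R$ be as in Theorem \ref{t-rect}.
\begin{enumerate}[{\rm 1.}]
\item If $\|\I\|\le1$ and $0<\eta\le1/2$, then $(\I+s\one_R)*G$ is Morse for all but at most $C\log^2(1/\eta)$ values $s$ with $|s|\ge\eta$.
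\item If $\I\in L^2(\D)$ is nonnegative, then $(\I+s\one_R)*G$ is Morse for all but finitely many $s>0$.
\item The set of $\I$ such that $(\one_R+\I)*G$ is Morse on $\R^2$ is open and dense in $L^2(\D)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
For the first assertion take $t=1/s$. For the second, we may assume $\|\I\|\le1$ and need only consider $s\in(0,1]$. The critical points then lie in $\overline R$, being barycentres as in Step 1. The set of $(x,s)\in\overline R\times[0,1]$ such that $x$ is a degenerate critical point is compact and semianalytic. Such a set has finitely many connected components \cite{BM}. Its projection on the $s$-axis is countable by the first assertion, so each component projects to a point.

In the third assertion, density follows by replacing $\I$ with $t\I$, for a non-exceptional $t$ close to $1$. The complement is closed because, by \eqref{e-conf}, the degenerate critical points stay in a compact set when $\|\I\|$ is bounded.
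\end{proof}

\section{Optimality of the results}\label{s-opt}

By \eqref{e-grad}, $(x,t)$ is a degenerate pair whenever the $2$-jet of $F_h+tF_\I$ vanishes at $x$. We produce such points by interpolation.

\subsection{The number of exceptional contrasts}

\begin{Theorem}\label{t-lower}
Let $\D,U\subset\R^n$ and $h\in L^2(U)$ be arbitrary. There is $c>0$ such that, for all large $T$, some $\I\in L^2(\D)$ with $\|\I\|\le1$ has at least $c\log^nT$ exceptional contrasts in $[0,T]$. For another such image, one function $f_t$ with $t\in[0,T]$ has at least $c\log^nT$ critical points.
\end{Theorem}

\begin{proof}
Choose a cube $y_0+[0,4\alpha]^n\subset\D$. For an integer $m\ge1$ set
$$
W(x)=\int_{y_0+[0,\alpha]^n}e^{x\cdot y}dy,\qquad \omega(x)=(e^{\alpha x_1/m},\dots,e^{\alpha x_n/m}).
$$
Let $p$ be a real polynomial of degree less than $3m$ in each variable, and let $|p|_1$ be the sum of the moduli of its coefficients. Then $W\cdot(p\circ\omega)=F_g$ for some $g\in L^2(\D)$ with $\|g\|\le C|p|_1$.

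Given numbers $s_k\in[1,2]$, indexed by $k\in\{1,\dots,m\}^n$, we ask that $F_g$ and $-s_kF_h$ have the same $2$-jet at each point $k$. Since $W(k)\ge e^{-Cm}$, this prescribes for $p$ a $2$-jet of size at most $e^{Cm}$ at $\omega(k)$. The nodes in one coordinate satisfy $|e^{\alpha i/m}-e^{\alpha j/m}|\ge\alpha|i-j|/m$. Their Lagrange polynomials $l_i$ therefore obey
$$
|l_i|_1\le\frac{\big((1+e^\alpha)m/\alpha\big)^{m-1}}{(i-1)!\,(m-i)!}\le e^{Cm}.
$$
Put $L_k(\omega)=\prod_jl_{k_j}(\omega_j)$. The polynomial $L_k^3$ equals $1$ at $\omega(k)$ and has zero $2$-jet at the other nodes. So the problem is solved by $p=\sum_kL_k^3p_k$, with $p_k$ of degree at most $2$ and $|p_k|_1\le e^{Cm}$. This gives $\|g\|\le e^{C_1m}$.

Take $m=\lfloor(\log T)/C_1\rfloor$ and $\I=g/T$. All the $m^n$ pairs $(k,T/s_k)$ are degenerate. Choose the $s_k$ distinct for the first assertion, and equal for the second.
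\end{proof}

\subsection{The margin and the shape of the background}

\begin{Theorem}\label{t-margin}
Let $h\in L^2(\D)$ and let $(t_j)_{j\ge1}$ be any sequence of nonzero real numbers. The images for which every $t_j$ is exceptional are dense in $L^2(\D)$.
\end{Theorem}

\begin{proof}
For $r>0$, let $\Pi_r$ be the orthogonal projection of $L^2(\D)$ onto the space of functions $p(y)e^{ry_1-|y|^2/2}$ with $\deg p\le2$. Then $\Pi_rg=0$ exactly when the $2$-jet of $F_g$ vanishes at $(r,0,\dots,0)$.

We claim that $\Pi_rg\to0$ as $r\to\infty$, for every $g$. Let $y_*=\sup_\D y_1$ and $\eps>0$. Compare the sets $\D\cap\{y_1\le y_*-2\eps\}$ and $\D\cap\{y_1>y_*-\eps\}$. By equivalence of norms on polynomials of degree at most $2$, a unit vector in the range of $\Pi_r$ has norm at most $C_\eps e^{-\eps r}$ on the first set. Hence $\limsup\|\Pi_rg\|$ is at most the norm of $g$ on $\D\cap\{y_1>y_*-2\eps\}$, which tends to $0$ with $\eps$.

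Fix $\I_0\in L^2(\D)$ and $\eta>0$. Since the projections have finite rank, we can choose $r_1<r_2<\cdots$ successively so that
$$
\|\Pi_{r_j}(\I_0+h/t_j)\|\le2^{-j}\eta,\qquad \|\Pi_{r_i}\Pi_{r_j}\|=\|\Pi_{r_j}\Pi_{r_i}\|\le4^{-j}\quad(i<j).
$$
Consider, for $g_j$ in the range of $\Pi_{r_j}$, the system
$$
g_j+\sum_{i\ne j}\Pi_{r_j}g_i=-\Pi_{r_j}(\I_0+h/t_j),\qquad j\ge1.
$$
For the norm $\sum\|g_j\|$, its off-diagonal part has norm at most $\sup_i\sum_{j\ne i}4^{-\max(i,j)}\le1/2$. There is thus a solution with $\sum\|g_j\|\le2\eta$. The image $\I=\I_0+\sum g_j$ is within $2\eta$ of $\I_0$, and $\Pi_{r_j}(h+t_j\I)=0$ for all $j$.
\end{proof}

With $h=0$, we see that the images whose smoothing is not Morse are dense. So ``residual'' cannot be replaced by ``open and dense'' in the theorem of \cite{BDGR} on the whole plane.

\begin{remark}\label{r-disc}\rm
Let $G$ be isotropic, and let $h$ and $\I$ be the indicator functions of two discs centred at $0$, the first being the larger. For large $|x|$, both $A_h(x)$ and $A_\I(x)$ are negative multiples of $x$, and $|A_h(x)|/|A_\I(x)|\to\infty$. Hence $f_t$ has a circle of critical points for every sufficiently negative $t$. A margin alone is therefore not enough.
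\end{remark}

\begin{remark}\rm
Theorem \ref{t-margin} shows that the exceptional set need not be discrete when $\D=R$ and $h=\one_R$. We do not know whether it is always countable in that case.
\end{remark}

\section*{A\quad Genericity of regular backgrounds}

Following \cite{HSY}, a Borel set $\mathbb H\subset L^2(U)$ is {\it prevalent} if there is a random element $\xi$, with compactly supported law, such that for every $h_0\in L^2(U)$ one has $h_0+\xi\in\mathbb H$ almost surely. Prevalent sets are dense.

\begin{Theorem}\label{t-gen}
Let $U\subset\R^n$ be bounded and open, and fix $G$. There is a prevalent set $\mathbb H\subset L^2(U)$, containing functions with values in $[1,2]$, with the following property. For every $h\in\mathbb H$, the function $h*G$ is Morse, and the conclusions of Theorem \ref{t-count} hold for every $\D$ with $\overline\D\subset U$.
\end{Theorem}

\begin{proof}
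Let $\mathbb H$ be the set of backgrounds that are regular with $P=1$. It is Borel, since \eqref{e-reg} is a closed condition on $h$ for fixed $\delta$ and $N$. By Theorem \ref{t-count}, its elements have the stated property.

\medskip\noindent
{\bf Claim.} {\it For every $\delta>0$ there is a finite-dimensional space $V_\delta\subset L^\infty(U)$ such that, for every $h_0\in L^2(U)$ and almost every $g\in V_\delta$, the map $a=A_{h_0+g}$ satisfies \eqref{e-reg} for this $\delta$ and some $N$.}

\medskip
Assume the claim. Take independent $\xi_k$, uniform in $\{g\in V_{1/k}:\|g\|_\infty\le2^{-k-1}\}$, and let $\xi=\sum_{k\ge1}\xi_k$. Its law has compact support. Conditioning on all terms but the $k$-th, for each $k$, shows that $h_0+\xi\in\mathbb H$ almost surely. The choice $h_0=3/2$ gives values in $[1,2]$.

It remains to prove the claim. Let $\gamma>0$, to be chosen at the end, and write $E=E_U$ and $w(z)=\jp z e^{\gamma|\re z|}$. The exponents $\kappa,\kappa_1,\kappa_2$ below depend {\it only on $n$}. Multiplicative constants may depend on all the fixed data, including $\gamma$ and $h_0$.

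\step{1}{The space of perturbations}
Choose a finite $\gamma$-dense subset $Y$ of $U$, and $\alpha>0$ with $Y+[0,6\alpha]^n\subset U$. Set $\beta_0(\zeta)=\int_0^\alpha e^{\zeta r}dr$ and $\beta_1(\zeta)=\beta_0(\zeta-1)$. The identity
$$
\zeta\beta_0(\zeta)-e^\alpha(\zeta-1)\beta_1(\zeta)=e^\alpha-1
$$
gives $\max\{|\beta_0|,|\beta_1|\}\ge c/\jp\zeta$. Consider the finitely many functions
$$
W(z)=e^{y\cdot z}\prod_{j=1}^n\beta_{i_j}(z_j)^6,\qquad y\in Y,\quad i\in\{0,1\}^n.
$$
They and their derivatives up to order $2$ are bounded by $CE$. At each $z$, one of them satisfies
\begin{equation}\label{e-W}
|W(z)|\ge c\,w(z)^{-6n}E(z).
\end{equation}
Each $\zeta\beta_i(\zeta)$ is the Laplace transform of a finite real measure on $[0,\alpha]$. Hence, for every real polynomial $p$ of degree at most $5$, we have $pW=F_g$ with $g\in L^\infty(U)$ real. Let $V$ be the span of these $g$.

We take $g$ uniformly distributed in an arbitrary fixed Euclidean ball of $V$, and set $h=h_0+g$ and $\psi=\Lambda A_h/E$.

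\step{2}{The estimate at one point}
For real $z$, put $\nu=n$ and $\varrho=1$. For nonreal $z$, put $\nu=2n$ and $\varrho=\min\{1,|\im z|\}$. We show that, for all $\eta>0$,
\begin{equation}\label{e-ball}
\mathbb P\big(\psi(z)\le\eta\big)\le C\,(w(z)/\varrho)^\kappa\,\eta^{\nu+1/n}.
\end{equation}
Let $J$ be the real vector space of $2$-jets $(u_0,u_1,u_2)$, made of a scalar, a vector and a symmetric matrix. The entries are real if $z$ is real, and complex otherwise.

Every element of $J$ is the $2$-jet at $z$ of a real polynomial $p$ of degree at most $5$. For real $z$, take the Taylor polynomial. For nonreal $z$, the affine function
$$
l(\zeta)=\frac{\im z\cdot(\zeta-\bar z)}{2i\,|\im z|^2}
$$
equals $1$ at $z$ and $0$ at $\bar z$. Choose $p_1$ of degree at most $2$ so that $p_0=l^3p_1$ has the given jet at $z$, and set $p(\zeta)=p_0(\zeta)+\overline{p_0(\bar\zeta)}$. In both cases $p$ depends real-linearly on the jet, with norm at most $C(\jp z/\varrho)^\kappa$.

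For $W$ as in \eqref{e-W}, the $2$-jet of $\zeta\mapsto E(z)/W(\zeta)$ at $z$ is bounded by $Cw^{18n}$. Thus the linear map $V\to J$ sending $g$ to the $2$-jet of $F_g$ at $z$, divided by $E(z)$, has a right inverse of norm at most $C(w/\varrho)^\kappa$, with a larger $\kappa$. Increasing $\kappa$ once more, the normalized jet of $F_h$ has density at most $C(w/\varrho)^\kappa$ on $J$. By \eqref{e-upper}, it lies in a fixed ball of $J$.

In this ball, the inequality $\psi(z)\le\eta$ implies
$$
|u_1-u_0z|\le\eta,\qquad |\det(u_2-u_0\,\mathrm{Id}-zu_1^{T})|\le C\jp z^{n-1}\eta.
$$
For fixed $u_0$, the first condition confines $u_1$ to a set of volume $C\eta^\nu$. On each line $u_2+r\,\mathrm{Id}$, $r\in\R$, the determinant is a monic polynomial of degree $n$ in $r$. The second condition therefore confines $r$ to a set of length at most $C\jp z\eta^{1/n}$. Fubini's theorem gives \eqref{e-ball}, after replacing $\kappa$ by $\kappa+1$.

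\step{3}{The estimate at all points}
Tile $\C^n=\R^{2n}$ by closed unit lattice cubes. Fix a cube $K$, and let $w$ now denote the maximum of $w(z)$ on it. By \eqref{e-upper}, $\psi$ is $Cw$-Lipschitz on $K$.

Let $0<\eta\le\theta<1$. Choose a $\theta$-net of $K\cap\R^n$ with at most $C\theta^{-n}$ points, and an $\eta$-net of $K\cap\{|\im z|\ge\theta\}$ with at most $C\eta^{-2n}$ points. Suppose that $\psi(z)\le\eta$ for some $z\in K$. If $|\im z|\le\theta$, then $\re z\in K$, and $\psi\le Cw\theta$ at a point of the first net. Otherwise $\psi\le Cw\eta$ at a point of the second. By \eqref{e-ball},
$$
\mathbb P\big(\min_K\psi\le\eta\big)\le Cw^{\kappa_1}\big(\theta^{1/n}+\theta^{-\kappa_1}\eta^{1/n}\big).
$$
Given $0<c_0<1$, take $\theta=c_0w^{-n(\kappa_1+2n+1)}$ and $\eta=\theta^{1+n\kappa_1}$. The right-hand side is then at most $Cc_0^{1/n}w^{-2n-1}$. Its sum over all cubes is at most $Cc_0^{1/n}$.

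Letting $c_0\to0$, we find that almost surely there is $c>0$ with $\psi(z)\ge c\,w(z)^{-\kappa_2}$ on $\C^n$, where $\kappa_2=n(\kappa_1+2n+1)(1+n\kappa_1)$. Since $\kappa_2$ depends only on $n$, we may choose $\gamma=\delta/\kappa_2$. The claim holds with $V_\delta=V$.
\end{proof}

\begin{remark}\label{r-source}\rm
For a compact set $K\subset\R^n$, the set of $h\in L^2(U)$ such that $h*G$ has no degenerate critical point in $K$ is open, by \eqref{e-upper}. It contains $\mathbb H$, so it is dense. Intersecting over a sequence of balls shows that $h*G$ is Morse for a residual set of $h$. For $n=2$, these are the two theorems of \cite[Appendix A]{BDGR}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AR} {\sc C. Am\'endola and J. I. Rodriguez}, {\it A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite}, arXiv:2608.28558.

\bibitem{BT} {\sc C. A. Berenstein and B. A. Taylor}, {\it Interpolation problems in $\C^n$ with applications to harmonic analysis}, J. Analyse Math., 38 (1980), pp.~188--254.

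\bibitem{BM} {\sc E. Bierstone and P. D. Milman}, {\it Semianalytic and subanalytic sets}, Publ. Math. IH\'ES, 67 (1988), pp.~5--42.

\bibitem{BDGR} {\sc U. Boscain, J. Duplaix, J.-P. Gauthier and F. Rossi}, {\it Anthropomorphic image reconstruction via hypoelliptic diffusion}, SIAM J. Control Optim., 50 (2012), pp.~1309--1336; arXiv:1006.3735.

\bibitem{BPPSS} {\sc L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljevi\'c}, {\it Persistent transcendental B\'ezout theorems}, arXiv:2307.02937.

\bibitem{CS} {\sc M. Cornalba and B. Shiffman}, {\it A counterexample to the ``transcendental Bezout problem''}, Ann. of Math., 96 (1972), pp.~402--406.

\bibitem{Damon} {\sc J. Damon}, {\it Local Morse theory for solutions to the heat equation and Gaussian blurring}, J. Differential Equations, 115 (1995), pp.~368--401.

\bibitem{DYPS} {\sc A. Dytso, S. Yagli, H. V. Poor and S. Shamai}, {\it The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points}, IEEE Trans. Inform. Theory, 66 (2020), pp.~2006--2022.

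\bibitem{HSW} {\sc Y. Han, Y. Shen and Y. Wu}, {\it Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions}, arXiv:2610.40566.

\bibitem{Horm} {\sc L. H\"ormander}, {\it The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{HSY} {\sc B. R. Hunt, T. Sauer and J. A. Yorke}, {\it Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc., 27 (1992), pp.~217--238.

\bibitem{LT} {\sc B. Q. Li and B. A. Taylor}, {\it On the B\'ezout problem and area of interpolating varieties in $\C^n$}, Amer. J. Math., 118 (1996), pp.~989--1010.

\bibitem{Okuno} {\sc A. Okuno}, {\it Unconditional finiteness of the number of critical points of Gaussian mixture densities}, arXiv:2608.30334.

\bibitem{PW} {\sc Y. Polyanskiy and Y. Wu}, {\it Self-regularizing property of nonparametric maximum likelihood estimator in mixture models}, arXiv:2008.08244.

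\bibitem{Rudin} {\sc W. Rudin}, {\it Function Theory in the Unit Ball of $\C^n$}, Springer, 1980.

\bibitem{Wang} {\sc H. Wang}, {\it On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE}, arXiv:2608.16675.

\bibitem{Yomdin} {\sc Y. Yomdin}, {\it The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp.~495--515.

\end{thebibliography}

\end{document}
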